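# Exact All-Pairs Mutual Information Needs Almost Linear Time per Pair under SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The matrix of pairwise Mutual Information (MI) values is the nonlinear counterpart of the correlation matrix. For a table with $n$ rows and $d$ attributes, evaluating the pairs one by one takes about $d^2n$ steps. For correlation, fast matrix multiplication removes the factor $n$ once $d$ is large enough. We prove that MI admits no such speedup in general, unless the Strong Exponential Time Hypothesis (SETH) fails.

Our lower bounds apply when $n$, the alphabet size $q$ and the inverse tolerance $1/\varepsilon$ are fixed powers of $d$. Deciding whether any pair exceeds a threshold takes time $(d^2\min\{n,1/\varepsilon\})^{1-o(1)}$ for the second nearest-neighbor estimator of Kraskov et al. (KSG), with any fixed number of neighbors. It takes time $(d^2\min\{n,q^2,1/\varepsilon\})^{1-o(1)}$ for the plug-in estimator. So pair-by-pair evaluation of exact KSG values is essentially optimal, as is the Chow–Liu algorithm when $q\ge\sqrt n$. The same bounds hold for computing the matrix with mean absolute error $\varepsilon$, even on certain random tables. They imply a bound of $(d^2/\varepsilon)^{1-o(1)}$ for every estimator of the true MI matrix.

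We complement them with an anytime algorithm for the KSG matrix that reaches error $\varepsilon$ with high probability in expected time $\tilde O(dn+d^2\min\{n,1/\varepsilon^2\})$. The optimal exponent of $1/\varepsilon$ remains open.

## 1 INTRODUCTION

**Motivation.** MI detects dependencies that correlation misses, but it is more expensive to compute. Vollmer and Böhm [19] address this with IMIE, an estimator that improves with time and finally returns the KSG value [13]. They also point out that pairs of attributes can share work: IMIE sorts each attribute once and reuses the result in every pair. This raises the question of how much work can be shared at all. Two scenarios, adapted from [19], show what is at stake.

*Scenario 1.* An analyst screens a wide table for pairs whose MI exceeds a threshold, or builds a dependency tree from the strongest pairs. The output is small. Is it necessary to scan all rows for each pair?

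*Scenario 2.* A monitoring system tracks all dependencies while rows arrive. It tolerates some bad entries if the average error is small. How fast can this error fall with the time invested?

For the classical measures, almost all work can be shared. Pearson's, Spearman's and Kendall's coefficients and distance correlation all come from inner products of per-attribute vectors of length at most $n^2$. If $n\le d^{0.15}$, their full matrices take $d^{2+o(1)}$ arithmetic operations [15]. We show that MI behaves differently.

**Challenges.** The lower bound $\Omega(n\log n)$ for one KSG value [20] does not multiply over pairs, since the whole input has only $dn$ entries. A reduction has to hide about $n$ separate tests in every matrix entry. One successful test changes the entry by about $1/n$, so all failed tests must contribute almost exactly the same amount. For a threshold query, this cancellation must happen inside one table, where we can add rows but cannot subtract them. Finally, attributes that are built in the same way tend to be strongly dependent, and they must not trigger the threshold.

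**Contributions.** Table 1 summarizes the results.

*Threshold Queries.* Section 4 shows that an MI value can count orthogonal vectors. Section 5.1 derives the lower bounds for a query with a one-bit answer.

*Quality of Estimation.* Section 5.2 proves the same bounds for the mean absolute error. Section 5.3 transfers the bounds to dependency trees, streams and arbitrary estimators of the true MI.

*Iterative Estimation.* Section 6 shows that the factor $n$ per pair is a cost of precision only. At constant tolerance, the KSG matrix takes nearly linear time in input plus output.

| Task | Lower bound under SETH | Upper bound |
|---|---|---|
| KSG, exact | $d^2n$ | $d^2n$ |
| Plug-in, exact | $d^2\min\{n,q^2\}$ | $d^2n$, and $d^2q^2$ if $n\le d^{0.3}$ |
| KSG, error $\varepsilon$ | $d^2\min\{n,1/\varepsilon\}$ | $dn+d^2\min\{n,1/\varepsilon^2\}$ |

Table 1: Time bounds up to factors $d^{o(1)}$, with $n$, $q$ and $1/\varepsilon$ fixed powers of $d$. The upper bounds in the first two lines are standard.

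## 2 RELATED WORK

**Dependencies in High Dimensional Data.** Chow and Liu [5] compute all plug-in values and take a maximum spanning tree. Later work uses matrix products for binary data [7], hashing to find strong pairs [8], and row sampling [4]. For real-valued data, IMIE evaluates randomly chosen rows in amortized time $O(\sqrt n)$ per row and pair [19].

**Limits of MI Estimation.** The bound in [20] concerns one pair. Statistical limits such as [16] concern the number of samples. We are not aware of an earlier lower bound for MI matrices that polynomially exceeds the size of input plus output.

**Fine-Grained Complexity.** Williams [21] connected SETH to orthogonal vectors. Alman et al. [1] relate the hardness of kernel computations to the absence of good polynomial approximations. Our use of the singularity of $c\ln c$ at zero is in that spirit. We borrow two tools. The polynomial labels in Section 5.1 come from the closest-pair lower bound of Karthik and Manurangsi [12]. The random self-reduction in Section 5.2 follows [3, 6, 9]. The new ingredients are the encodings into MI and the cancellations that make them work within one table.

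## 3 FUNDAMENTALS

We write $[v]=\{1,\dots,v\}$, $\log$ for the binary logarithm, and $\tilde O$ to hide polylogarithmic factors. Binary vectors are *orthogonal*, $x\perp y$, if they have no common 1. An *exact* value is one computed to any prescribed inverse-polynomial precision.

**KSG.** Fix $k\ge1$. Let $n>k$, and let the values within each attribute be distinct. For attributes $a,b$, row $p$ is the point $(a(p),b(p))$. Let $kNN(p)$ be its $k$ nearest other rows in the maximum norm, with ties broken by row index. The *marginal count* $MC_a(p)$ is the number of rows $p'\ne p$ with
$$|a(p')-a(p)|\le\max_{o\in kNN(p)}|a(o)-a(p)|.$$
With the digamma function $\psi$, put $\Psi(p)=\psi(MC_a(p))+\psi(MC_b(p))$ and
$$\widehat I(a,b)=\psi(n)+\psi(k)-\frac1k+\frac{T(a,b)}n,\qquad T(a,b)=-\sum_p\Psi(p).\tag{1}$$
This is the second estimator of [13] and the one used in [19].

**Plug-in Estimator.** Let each attribute use at most $q$ symbols, and let $c_{st}$ be the contingency table of $a$ and $b$. With $\varphi(c)=c\ln c$ and $\varphi(0)=0$, the MI of the empirical distribution is
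$$\widehat I(a,b)=\ln n+\frac{T(a,b)}n,\qquad T(a,b)=\sum_{s,t}\varphi(c_{st})-\sum_s\varphi(c_{s\cdot})-\sum_t\varphi(c_{\cdot t}).\tag{2}$$

**Scores and Stacking.** In both cases we call $T$ the *score*. For $n\ge2$ it satisfies
$$|T(a,b)|\le2n\ln n.\tag{3}$$
To *stack* tables, called blocks, we concatenate their rows after separating their values. For the plug-in estimator, we give the blocks disjoint alphabets. For the KSG, if all values lie in $[0,M]$, we add $3jM$ to all values of block $j$. Each block has more than $k$ rows, so neighbors and marginal counts stay within their block. In both cases, the score of a stack is the sum of the scores of its blocks.

**Standard Upper Bounds.** One pair takes time $O(n\log n)$ for either estimator. Also, a $d\times d^{0.3}$ matrix can be multiplied with a $d^{0.3}\times d$ matrix in $d^{2+o(1)}$ operations [15]. One such product yields $c_{st}$ for fixed $s,t$ and all attribute pairs. This gives the bound $d^{2+o(1)}q^2$ in Table 1.

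**Hardness Assumption.** We use SETH [10] for randomized algorithms. It states that for every $\gamma>0$ there is a clause width at which satisfiability of CNF formulas in $\nu$ variables has no bounded-error algorithm with time $O(2^{(1-\gamma)\nu})$. The following consequence is standard.

**Lemma 3.1.** *Assume SETH and fix $\kappa,\gamma>0$. Let $m=\lceil D^\kappa\rceil$ and $u=\lceil\log D\sqrt{\log\log D}\rceil$. Given $x_1,\dots,x_D,y_1,\dots,y_D,z_1,\dots,z_m\in\{0,1\}^u$, no bounded-error algorithm decides in time $O(D^{2+\kappa-\gamma})$ whether $(x_a\wedge z_j)\perp y_b$ for some $a,b,j$.*

*Proof.* We may assume $\gamma\le1$. For every clause width and every $\eta>0$, a formula can be rewritten in time $2^{\eta\nu}\mathrm{poly}(\nu)$ as a disjunction of at most $2^{\eta\nu}$ formulas with $O(\nu)$ clauses [11].

For each of these, split the variables into two groups of size $\lceil\nu/(2+\kappa)\rceil=\log D$ and a remainder. As in [21], map each assignment of a group to the indicator vector of the clauses it does not satisfy. Pad with zero coordinates and repeated vectors. An orthogonal triple exists exactly when the formula is satisfiable. The total time would be $2^{(1+\eta-\gamma/(2+\kappa))\nu}\mathrm{poly}(\nu)$, which contradicts SETH for small $\eta$. □

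## 4 COUNTING WITH MUTUAL INFORMATION

In this section we construct short columns $A(x)$ and $B(y)$ whose score reveals whether $x\perp y$ and essentially nothing else. We treat the two estimators in turn and then combine many such tests in one table.

### 4.1 Nearest Neighbors

We first use the neighbor search of one row to select the first common 1 of two vectors. Let $\chi(s)=\psi((k+1)s-1)$.

**Lemma 4.1.** *Let $\xi,\eta:[v]\to[S]$ be injective, with $\xi$ increasing. For $x,y\in\{0,1\}^v$ with $x_v=y_v=1$, there are columns $A(x)$ and $B(y)$ with $O(S)$ rows whose KSG score is*
$$c-\chi(\xi(i^*))-\chi(\eta(i^*)),\qquad i^*=\min\{i:x_i=y_i=1\}.$$
*The constant $c$ depends only on $k$, $v$ and $S$.*

*Proof.* One *anchor* row has value 0 in both columns. The other rows form *clumps* of $k+1$ rows each, named $C_1,\dots,C_v$, $F_1,\dots,F_S$ and $F'_1,\dots,F'_S$. A column places the clumps in distinct *slots*, which are positive integers. Row $r\in\{0,\dots,k\}$ of a clump in slot $s$ gets the value $(2k+2)s+r$. Every clump has its own reserved *far* slot, greater than $2S$.

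- Column $A(x)$ places $C_i$ in slot $S+\xi(i)$ if $x_i=1$. It fills each remaining slot $S+s$, $s\in[S]$, with $F_s$.
- Column $B(y)$ places $C_i$ in slot $\eta(i)$ if $y_i=1$. It fills each remaining slot $s\in[S]$ with $F'_s$.
- In both columns, all other clumps go to their far slots.

In either column, rows of one clump differ by at most $k$, and they differ from all other rows by more than $k$. So each clump row has its clump as its neighborhood, and both of its marginal counts equal $k$. These rows contribute the constant $c$.

The clumps that are far in neither column are the $C_i$ with $x_i=y_i=1$. The distance of their rows from the anchor is their value in $A(x)$, and it is smaller than the distance of any far clump. As $\xi$ is increasing, the neighbors of the anchor are rows $0,\dots,k-1$ of $C_{i^*}$. Exactly $\xi(i^*)-1$ clumps precede $C_{i^*}$ in $A(x)$, and exactly $\eta(i^*)-1$ precede it in $B(y)$. The marginal counts of the anchor are therefore $(k+1)\xi(i^*)-1$ and $(k+1)\eta(i^*)-1$. □

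The score still depends on where the first common 1 occurs. A cyclic arrangement removes this dependence exactly.

**Lemma 4.2.** *For $x,y\in\{0,1\}^u$, there are columns $A(x)$ and $B(y)$ with $O(u^2)$ rows whose KSG score is $c+\Delta$ if $x\perp y$ and $c$ otherwise. Here $c$ and $\Delta\ge1/k$ depend only on $k$ and $u$.*

*Proof.* Append a 1 to both vectors, and let $v=u+1$ and $S=2v+1$. Then $x\perp y$ holds for the original vectors exactly when $i^*=v$.

For $j=0,\dots,v-1$, let $\xi_j(i)=1+i+j$. Let $\eta_j(i)$ be the element of $\{2,\dots,2v+1\}$ congruent to $\xi_j(i)+v$ modulo $2v$. For each fixed $i$, the $2v$ numbers $\xi_j(i),\eta_j(i)$ list $\{2,\dots,2v+1\}$ once.

Now change $\eta_0(v)$ from $2v+1$ to 1, which keeps $\eta_0$ injective. Stack the $v$ blocks that Lemma 4.1 gives for the pairs $(\xi_j,\eta_j)$. The score is the same for all $i^*<v$. For $i^*=v$ it is larger by $\Delta=\chi(2v+1)-\chi(1)\ge\psi(k+1)-\psi(k)=1/k$. □

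*Example 4.3.* For $u=1$, the maps are $\xi_0=(2,3)$, $\eta_0=(4,1)$, $\xi_1=(3,4)$ and $\eta_1=(5,2)$. Intersecting vectors select $\{2,3,4,5\}$, and orthogonal vectors select $\{1,2,3,4\}$. The gain is $\chi(5)-\chi(1)$.

### 4.2 Contingency Tables

For the plug-in estimator, we isolate empty cells with a finite difference of high order. For $h\ge2$, let
$$G(c)=\sum_{i=0}^h(-1)^i\binom hi\varphi(c+i).\tag{4}$$

**Lemma 4.4.** *We have $G(0)\ge1/(2h)$, and $0\le G(c)\le(h/c)^{h-1}$ for $c>0$.*

*Proof.* For $c\ge0$,
$$\varphi(c)=\int_0^\infty\frac{e^{-cs}-1+c(1-e^{-s})}{s^2}\,ds.$$
Indeed, both sides are continuous, vanish at 0 and 1, and have second derivative $1/c$ for $c>0$. The difference in (4) annihilates affine functions of $c$, so
$$G(c)=\int_0^\infty e^{-cs}(1-e^{-s})^h\,s^{-2}\,ds.$$
Integrating over $s\ge h$ only gives $G(0)\ge(1-he^{-h})/h\ge1/(2h)$. Using $1-e^{-s}\le s$ gives $G(c)\le(h-2)!/c^{h-1}$. □

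Equation 4 has negative terms, while stacking only adds. We get around this by expressing each negative term through positive ones.

**Lemma 4.5.** *Let $m\ge2$. For $x,y\in\{0,1\}^u$, there are columns $A(x)$ and $B(y)$ with $u^22^{O(\sqrt{\log m})}$ rows such that:*

1. *The number of occurrences of each symbol does not depend on $x$ or $y$.*
2. *The plug-in score is $c+\Delta$ if $x\perp y$, and it lies in $[c,c+\Delta/(4m)]$ otherwise.*

*Here $c$ and $\Delta=\Omega(1/\sqrt{\log m})$ depend only on $m$ and $u$.*

*Proof.* Let $h\ge2$ be minimal with $2^{h(h-1)}\ge8hm$, so $h=O(\sqrt{\log m})$. Put $K=h2^h$ and $\Delta=G(0)$. Let $t_\ell=\sum_{j\le\ell}x_jy_j$. If $t_u\ge1$, Lemma 4.4 gives
$$0\le G(Kt_u)\le2^{-h(h-1)}\le\Delta/(4m).$$
It thus suffices to obtain the score $G(Kt_u)$ plus a constant.

Every function $g$ on $\{0,\dots,u\}$ satisfies
$$\sum_{r=0}^ug(r)-g(t_u)=\sum_{\ell:\,x_\ell y_\ell=1}g(t_{\ell-1})+\sum_{\ell:\,x_\ell y_\ell=0}g(t_{\ell-1}+u-\ell+1).\tag{5}$$
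This is because the arguments in the first sum on the right run through $0,\dots,t_u-1$, and those in the second run through $u,\dots,t_u+1$.

Apply (5) with $g(r)=\varphi(Kr+i)$ to each negative term of $G(Kt_u)$. Split the condition $x_\ell y_\ell=0$ into the cases $x_\ell=0$ and $(x_\ell,y_\ell)=(1,0)$. Up to an additive constant, $G(Kt_u)$ is then a sum of at most $2^{h+1}u$ terms of the form
$$\mathbf 1[x\in\mathcal X]\;\mathbf 1[y\in\mathcal Y]\;\varphi(Kt_\ell+r),\qquad r\ge0,\quad K\ell+r\le W:=Ku+h.\tag{6}$$
The conditions $\mathcal X$ and $\mathcal Y$ each test at most one bit.

We realize each term (6) by a block of $3W$ rows. Among the first $W$ rows, reserve $K$ rows for each coordinate $j\le\ell$, and $r$ extra rows. If $x\in\mathcal X$, let $U$ consist of the extra rows and the rows of the coordinates with $x_j=1$. Otherwise let $U$ be empty. Define $V$ from $y$ and $\mathcal Y$ in the same way. Then the term equals $\varphi(|U\cap V|)$. Enlarge $U$ to size $W$ using the second $W$ rows, and $V$ using the last $W$ rows. This leaves $U\cap V$ unchanged.

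Column $A(x)$ has symbol 0 on $U$ and the symbols $1,\dots,2W$ on the other rows, once each. Column $B(y)$ does the same with $V$. The symbol frequencies are fixed. Cell $(0,0)$ has count $|U\cap V|$, and all other counts are 0 or 1. So the score of the block is $\varphi(|U\cap V|)-2\varphi(W)$. Stacking the blocks proves the lemma. □

### 4.3 The Counting Table

**Lemma 4.6.** *Let $2\le m\le D^{O(1)}$ and $u=D^{o(1)}$. Let $x_{aj},y_{bj}\in\{0,1\}^u$ for $a,b\in[D]$ and $j\in[m]$, and put $N(a,b)=|\{j:x_{aj}\perp y_{bj}\}|$. For either estimator, one can build in time $mD^{1+o(1)}$ a table with $D$ left attributes, $D$ right attributes and $mD^{o(1)}$ rows such that*
$$0\le T(a,b)-T_0-\Delta N(a,b)\le\Delta/4\tag{7}$$
*for every left $a$ and right $b$. The numbers $T_0$ and $\Delta\ge D^{-o(1)}$ do not depend on the vectors, and each attribute depends only on its own vectors. For the plug-in estimator, each attribute uses at most $\sqrt m\,D^{o(1)}$ symbols.*

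*Proof.* In block $j$, left attribute $a$ is $A(x_{aj})$ and right attribute $b$ is $B(y_{bj})$. For the KSG, stack the blocks and apply Lemma 4.2.

For the plug-in estimator, identify the indices $j$ with distinct pairs $(j_1,j_2)\in[\lceil\sqrt m\,\rceil]^2$. In block $j$, tag the symbols of left attributes with $j_1$ and those of right attributes with $j_2$. Then concatenate the blocks. A left and a right symbol together determine the block, so the first sum in (2) is additive over blocks. The marginal sums are constant by property 1 of Lemma 4.5. Property 2 now gives (7). □

## 5 TIME COMPLEXITY

Fix constants $\sigma,\theta,\lambda>0$ and let $\varepsilon=d^{-\lambda}$. A table is *admissible* if it has at most $d$ attributes and at most $d^\sigma$ rows. For the plug-in estimator we also require at most $d^\theta$ symbols per attribute. For the KSG we require integer values of $O(\log d)$ bits, which our constructions provide. Define
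$$\mu=\min\{\sigma,\lambda\}\ \text{ for the KSG},\qquad\mu=\min\{\sigma,2\theta,\lambda\}\ \text{ for the plug-in estimator.}$$

We will rule out time $O(d^{2+\mu-\delta})$ for every $\delta>0$. It suffices to consider $\delta<\min\{\mu,1\}$. Both proofs start from Lemma 3.1 with
$$\kappa=\mu-\delta/2,\qquad d=2D.$$
For large $D$, tables with $mD^{o(1)}$ rows and, in the plug-in case, $\sqrt m\,D^{o(1)}$ symbols are then admissible. Moreover, $\varepsilon m=O(D^{-\delta/2})$, and the time to be ruled out is $O(D^{2+\kappa-\delta/2})$.

### 5.1 Threshold Queries

A *threshold query* consists of a table and a number $\tau$. The answer must be "yes" if some pair of distinct attributes has $\widehat I\ge\tau+\varepsilon$, and "no" if all such pairs have $\widehat I\le\tau$.

Lemma 4.6 says nothing about two attributes on the same side. To push such pairs below the threshold, we need a test for equality with a large gain.

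**Lemma 5.1.** *Let $R$ be prime and $\Lambda\ge1$. For either estimator, there are columns $E(\zeta)$, $\zeta\in\mathbb F_R$, with $O(R^2\Lambda)$ rows and*
$$T(E(\zeta),E(\zeta'))=T_1+\Delta_1\mathbf 1[\zeta=\zeta'],\qquad\Delta_1\ge\Lambda.$$
*For the plug-in estimator, they use $R$ symbols.*

*Proof.* For the plug-in estimator, take $\lceil\Lambda\rceil$ rows for each $(s,t)\in\mathbb F_R^2$ and give them the symbol $s+\zeta t$. The MI is $\ln R$ if $\zeta=\zeta'$ and 0 otherwise. So $\Delta_1=\lceil\Lambda\rceil R^2\ln R$.

For the KSG, consider two patterns on $k+2$ rows:
$$P=2^{k+2}\cdot(2,4,\dots,2^{k+2}),\qquad P'=(2^{k+2},\dots,4,2).$$
In each pattern, the distances from one row to the others are distinct. Hence all marginal counts equal $k$ for $(P,P)$ and for $(P',P')$.

For $(P,P')$, the pattern $P$ determines the neighbors. Row 2 has all other rows except row $k+2$ as neighbors. These include row 1, which is farthest from row 2 in $P'$. So one marginal count is $k+1$, and all are at least $k$. The score of $(P,P')$, which equals that of $(P',P)$, is thus lower by at least $1/k$.

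Stack $R$ blocks, with $P'$ in block $\zeta$ and $P$ elsewhere. Let $E(\zeta)$ be a stack of $\lceil k\Lambda\rceil$ copies of this column. □

**Theorem 5.2.** *Assume SETH. For either estimator and every $\delta>0$, no bounded-error algorithm answers threshold queries on admissible tables in time $O(d^{2+\mu-\delta})$.*

*Proof.* Take an instance of Lemma 3.1. Apply Lemma 4.6 with $x_{aj}=x_a\wedge z_j$ and $y_{bj}=y_b$. Let the resulting table have $n_1$ rows, and put $\Lambda=4n_1\ln n_1$. By (3), any two of its scores differ by at most $\Lambda$.

*Labels.* Let $s=\lceil\sqrt{\log D}\rceil$, and let $R$ be a prime between $2^s$ and $2^{s+1}$. Then $R^s\ge D$. Following [12], label the left attributes with distinct monic polynomials of degree $s$ over $\mathbb F_R$. Label the right attributes with distinct polynomials of degree below $s$. Add one uniformly random polynomial of degree below $s$ to all right labels.

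Two labels on the same side agree at no more than $s-1$ points. Labels on opposite sides agree at no more than $s$ points. Call a pair *live* if its labels agree at exactly $s$ points. For a fixed left–right pair, the difference of the labels is a uniformly random monic polynomial of degree $s$. So this pair is live with probability
$$\binom Rs R^{-s}\ge s^{-s}=D^{-o(1)}.$$

*The table.* Stack $R$ more blocks onto the counting table, one for each $\zeta\in\mathbb F_R$. In block $\zeta$, an attribute with label $f$ is $E(f(\zeta))$. The result has $n=mD^{o(1)}$ rows and is admissible. Put $T^*=T_0+RT_1+s\Delta_1$.

Suppose that no orthogonal triple exists. By (7), every live pair has score at most $T^*+\Delta/4$. Any other pair has score at most $T_0+\Delta/4+\Lambda$ in the counting table, and at most $RT_1+(s-1)\Delta_1$ in the new blocks. As $\Delta_1\ge\Lambda$, its total is also at most $T^*+\Delta/4$.

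Suppose instead that $(a,b,j)$ is an orthogonal triple. If $(a,b)$ is live, its score is at least $T^*+\Delta$.

*The decision.* In terms of $\widehat I$, the two cases are separated by $3\Delta/(4n)$, which exceeds $2\varepsilon$ for large $D$. Computing $T^*$ to inverse-polynomial precision therefore gives a threshold that distinguishes them. Repeat the construction $3s^s$ times with fresh randomness, and answer each query by a majority of $O(\log D)$ runs. This decides the instance with bounded error in time
$$D^{o(1)}\left(Dm+D^{2+\kappa-\delta/2}\right),$$
contradicting Lemma 3.1. □

### 5.2 Mean Absolute Error

The previous proof may rest on a single matrix entry. We now show that tolerating a few bad entries does not help. The *mean absolute error* of an output $\tilde I$ is the average of $|\tilde I(a,b)-\widehat I(a,b)|$ over all pairs of distinct attributes.

**Theorem 5.3.** *Assume SETH. For either estimator and every $\delta>0$, there are efficiently samplable distributions on admissible tables, with independently drawn attributes, on which no algorithm with time $O(d^{2+\mu-\delta})$ has expected mean absolute error at most $\varepsilon$ for all large $d$.*

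*Proof.* We first write orthogonality as a multilinear function. Split the $u$ coordinates of Lemma 3.1 into $g$ groups of $\beta=\lfloor\frac12\log\log D\rfloor$ bits, padding with zeros. Then $g=o(\log D)$. Let $\mathcal V=\mathbb F_2^{2^\beta}$, with coordinates indexed by $\beta$-bit strings. For $X,Y\in\mathcal V^g$, define
$$F(X,Y)=\prod_{\ell=1}^g\langle X^\ell,Y^\ell\rangle\in\mathbb F_2.$$
There are translations in both directions.

- Given $x$ and $y$, let $X^\ell$ be the unit vector indexed by group $\ell$ of $x$. Let $Y^\ell$ indicate the strings orthogonal to group $\ell$ of $y$. Then $F(X,Y)=1$ exactly when $x\perp y$.
- Given arbitrary $X$ and $Y$, define binary vectors indexed by $[g]\times\mathcal V$. The first has a 1 at $(\ell,Z)$ if $Z=X^\ell$, and the second if $\langle Z,Y^\ell\rangle=0$. They are orthogonal exactly when $F(X,Y)=1$. Their length is at most $g2^{\sqrt{\log D}}=D^{o(1)}$.

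*The distribution.* Draw all $X_{aj},Y_{bj}\in\mathcal V^g$ independently and uniformly. Apply the second translation and then Lemma 4.6. Suppose that an algorithm as in the statement exists for these tables.

Call a left–right pair *spoiled* if the error of the algorithm on it is at least $\Delta/(8n)$. For any other left–right pair, (7) lets us recover $N(a,b)$ by rounding. In particular, we learn $\sum_jF(X_{aj},Y_{bj})\in\mathbb F_2$. By Markov's inequality, the expected number of spoiled pairs is at most
$$\binom{2D}2\frac{8n\varepsilon}\Delta\le D^{2-\delta/2+o(1)}.\tag{8}$$

*The reduction.* Take any instance of Lemma 3.1. Permute the $x_a$ and the $y_b$ independently at random. Apply the first translation to $x_a\wedge z_j$ and $y_b$, obtaining $X_{aj}$ and $Y_{bj}$. Independently for each $j$, with probability $1/2$, replace all $X_{aj}$ by zero. Let
$$\Pi(a,b)=\sum_jF(X_{aj},Y_{bj})\in\mathbb F_2.$$
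This is 0 if $(a,b)$ belongs to no orthogonal triple, and it is a uniform bit otherwise.

Write each component $X_{aj}^\ell$ and $Y_{bj}^\ell$ as a sum of two shares, where the first share is fresh and uniform. By multilinearity, $\Pi$ is a sum of $4^g=D^{o(1)}$ matrices of the same form. There is one for each way of choosing the first or second share in each of the $2g$ arguments of $F$.

For a fixed choice, the selected shares are independent and uniform, whatever the instance and the permutations are. So the corresponding table has the distribution above and is independent of the permutations. Run the algorithm on all $4^g$ tables and add the decoded parities. Call a pair a *candidate* if the result is 1.

*The decision.* If there are more than $D^{2-\delta/4}$ candidates, answer "yes". Otherwise test each candidate against all $z_j$, and answer "yes" if an orthogonal triple is found.

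Without an orthogonal triple, every candidate is spoiled in some table. By (8) and Markov's inequality, we answer "yes" with probability $o(1)$.

With an orthogonal triple, fix one. Its pair $(a,b)$ has a uniformly random position, independent of each single table. By (8) and a union bound over the tables, it is spoiled with probability $o(1)$. It is therefore a candidate with probability at least $1/2-o(1)$.

A constant number of repetitions gives bounded error. The total time is $D^{2+\kappa-\delta/4+o(1)}$, contradicting Lemma 3.1. □

### 5.3 Scenario-specific Consequences

**Dependency Trees.** A Chow–Liu tree is a spanning tree on the attributes with maximum total plug-in MI [5].

**Corollary 5.4.** *Assume SETH and let $\delta>0$. On admissible tables, no bounded-error algorithm finds a spanning tree within $\varepsilon/2$ of the maximum weight in time $O(d^{2+\mu-\delta})$.*

*Proof.* Replacing $\sigma$ by $\mu$ leaves $\mu$ unchanged, so we may assume $n\le d^\mu$. Such a tree contains an edge within $\varepsilon/2$ of the heaviest pair. Otherwise, exchanging that pair for a tree edge would gain more than $\varepsilon/2$. Evaluating the tree edges in time $\tilde O(dn)$ thus answers the threshold query, contradicting Theorem 5.2. □

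**Data Streams.** Consider a data structure that starts empty, accepts up to $d^\sigma$ rows, and answers exact threshold queries for either estimator. Inserting a whole table reduces Theorem 5.2, with $\lambda=\theta=\sigma$, to this task. Under SETH, its amortized time per operation cannot be $O(d^{2-\delta})$ for any $\delta>0$.

**Arbitrary Estimators.** One might hope to avoid these bounds by designing another estimator. The next result excludes this.

**Corollary 5.5.** *Assume SETH. Let $\varepsilon=d^{-\lambda}$, $q=\lceil\varepsilon^{-1/2}\rceil$ and $\delta>0$. Consider algorithms that draw as many independent samples as they wish from an arbitrary distribution on $[q]^d$. No such algorithm estimates the true pairwise MI values with expected mean absolute error at most $\varepsilon$ in time $O(d^{2-\delta}/\varepsilon)$.*

*Proof.* The true MI values of a uniformly random row of a table are the plug-in values of that table. Apply Theorem 5.3 with $\sigma=\lambda$ and $\theta=\lambda/2$. □

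Adding independent uniform noise from $[0,1)$ to each coordinate preserves MI, so the bound also holds for piecewise constant densities. For $\lambda<1$, the obstacle is computational. Indeed, $\tilde O(\varepsilon^{-2})$ samples suffice, since the plug-in estimator has bias $O(q^2/n)$ and variance $O(\log^2n/n)$ [17]. For $\lambda<0.15$, the full sample correlation matrix of that many rows takes only $d^{2+o(1)}$ operations.

**Takeaway.** Under SETH, the cost per pair must grow almost linearly in $1/\varepsilon$, whichever estimator of MI is used.

## 6 ITERATIVE ESTIMATION

We now give an upper bound for the KSG matrix, counting arithmetic operations at unit cost. It combines the quadrant argument behind Lemma 5.1 of [19] with sampling by hash collisions as in [2, 14].

### 6.1 Windows and Cells

Let $L=\lceil\log n\rceil$, and rank the rows from 0 in each attribute. For $s\in[L]$ and integers $i\ge0$, the *window* $(a,s,i)$ consists of the rows whose rank in $a$ lies in $[i2^s,(i+2)2^s)$. Each row lies in at most $2L$ windows per attribute.

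The *home window* of a rank interval $J$ with $|J|\ge2$ has $s=\lceil\log|J|\rceil$ and $i=\lfloor\min J/2^s\rfloor$. It contains $J$ and has fewer than $4|J|$ rows.

Fix two attributes. A *cell* is a pair of windows, one from each attribute, and it holds the rows lying in both. Let $Q(p)$ be the closed square around $p$ whose radius is the distance to its $k$-th neighbor. Its projections define two rank intervals. Their home windows form the *home cell* of $p$.

**Lemma 6.1.** *Every cell is the home cell of at most $64(k+4)$ rows.*

*Proof.* The square $Q(p)$ contains at most $k$ rows in its interior, including $p$, and at most one row on each side. So it contains at most $k+4$ rows.

Fix a point $z$ and a closed quadrant at $z$. Among the rows $p$ in this quadrant with $z\in Q(p)$, let $p^*$ be farthest from $z$. All these rows are within distance $\|p^*-z\|_\infty$ of $p^*$, so they lie in $Q(p^*)$. Hence $z$ lies in at most $4(k+4)$ squares.

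The values of the two windows of a cell span a grid. If the cell is the home of $p$, then $Q(p)$ covers more than $1/16$ of the grid points. Counting incidences between grid points and squares gives the claim. □

### 6.2 Init and Iterate

**Init** sorts each attribute and gives every nonempty window an independent uniform $L$-bit label. For each row, it then sorts the at most $2dL$ windows of that row by label.

**Iterate** runs the stages $t=0,\dots,L$. In stage $t$, a cell is *sampled* if its two labels agree on their first $L-t$ bits. This has probability $\pi=2^{t-L}$. A stage has three steps.

1. Scan the sorted list of each row and enumerate the window pairs with agreeing prefixes. This delivers all rows of all sampled cells, for all attribute pairs at once.
2. In each sampled cell with more than $k$ rows, find the neighbors of every row within the cell. From the resulting radius, find the two rank intervals by binary search. *Accept* the row if their home windows form this cell, and then compute $\Psi(p)$ by binary search.
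3. For each attribute pair, evaluate (1) with $T$ replaced by $-\pi^{-1}\sum_{p\text{ accepted}}\Psi(p)$.

**Theorem 6.2.** *Let $0<\alpha\le1/2$. Run $O(\log(dn/\alpha))$ independent copies and report medians. With probability at least $1-\alpha$, all pairs in all stages have error at most*
$$32\ln n\,\sqrt{\frac{(k+4)(1-\pi)}{\pi n}}.\tag{9}$$
*The last stage is exact. For every $0<\varepsilon\le1$, the bound (9) falls to $\varepsilon$ within expected time $\tilde O(dn+d^2\min\{n,\varepsilon^{-2}\})$.*

*Proof.* If a row is accepted, the cell holds all rows of the square computed in step 2. The computed neighbors are then correct, and the cell is the home of the row. Conversely, a row is accepted whenever its home cell is sampled. So each copy is unbiased, and it is exact for $\pi=1$.

Two distinct cells are sampled independently, because one of them has a window that the other lacks. By Lemma 6.1 and $|\Psi(p)|\le2\ln n$, the variance of one copy is
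$$\frac{1-\pi}{\pi n^2}\sum_{\text{cells }C}\Big(\sum_{p\text{ with home }C}\Psi(p)\Big)^2\le\frac{256(k+4)(1-\pi)\ln^2n}{\pi n}.$$
By Chebyshev's inequality, one copy violates (9) with probability at most $1/4$. Hoeffding's inequality for the median and a union bound over pairs and stages prove the first claim.

Init and the scans of one stage take time $\tilde O(dn)$. Step 1 enumerates at most $\pi n(2dL)^2$ window pairs in expectation. In step 2, the $k+3$ nearest neighbors suffice to resolve ties, and they can be found for all $w$ rows of a cell in time $O(w\log w)$ [18]. So a stage takes expected time $\tilde O(dn+d^2\pi n)$. The bound (9) is at most $\varepsilon$ once $\pi n\ge1024(k+4)\varepsilon^{-2}\ln^2n$ or $\pi=1$. Since $\pi$ doubles in each stage, the time bound follows. □

The guarantee holds for all stages together. A user may therefore stop at any stage, based on the estimates seen so far.

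### 6.3 Discussion

The bounds meet, up to $d^{o(1)}$, for exact values. At constant tolerance, the algorithm is nearly linear in input plus output. In between, we prove only that the exponent of $1/\varepsilon$ lies between 1 and 2. For instance, at $\varepsilon=n^{-1/2}$ the lower bound is about $d^2\sqrt n$, while the upper bound is about $d^2n$.

All results are asymptotic. The hard tables, including the random ones, are specially constructed, so particular classes of real data may be easier.

## 7 CONCLUSIONS

We have studied how much work the entries of an MI matrix can share. Under SETH and for polynomially related parameters, exact KSG values need almost linear time per pair, even when only one threshold query is asked. The same holds for plug-in values and Chow–Liu trees with at least $\sqrt n$ symbols. This separates MI from the classical correlation measures.

Approximation avoids this cost, which supports the iterative approach of [19]. Its benefit is limited, however: mean absolute error $\varepsilon$ requires almost $1/\varepsilon$ steps per pair for every estimator of the true MI. Whether the sampling rate $1/\varepsilon^2$ is optimal remains open.

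## REFERENCES

[1] Josh Alman, Timothy Chu, Aaron Schild, and Zhao Song. 2020. Algorithms and hardness for linear algebra on geometric graphs. In *FOCS*.

[2] Rasmus Resen Amossen, Andrea Campagna, and Rasmus Pagh. 2010. Better size estimation for sparse matrix products. In *RANDOM*. arXiv:1006.4173.

[3] Marshall Ball, Alon Rosen, Manuel Sabin, and Prashant Nalini Vasudevan. 2017. Average-case fine-grained hardness. In *STOC*.

[4] Xingguang Chen and Sibo Wang. 2021. Efficient approximate algorithms for empirical entropy and mutual information. In *SIGMOD*.

[5] C. K. Chow and C. N. Liu. 1968. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory* 14, 3, 462–467.

[6] Mina Dalirrooyfard, Andrea Lincoln, and Virginia Vassilevska Williams. 2020. New techniques for proving fine-grained average-case hardness. In *FOCS*.

[7] Andre O. Falcao. 2024. Fast mutual information computation for large binary datasets. arXiv:2411.19702.

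[8] Mohsen Ferdosi, Arash Gholamidavoodi, and Hosein Mohimani. 2020. Measuring mutual information between all pairs of variables in subquadratic complexity. In *AISTATS*.

[9] Oded Goldreich. 2020. On counting $t$-cliques mod 2. *Electronic Colloquium on Computational Complexity*.

[10] Russell Impagliazzo and Ramamohan Paturi. 2001. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62, 2, 367–375.

[11] Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 4, 512–530.

[12] Karthik C. S. and Pasin Manurangsi. 2019. On closest pair in Euclidean metric: Monochromatic is as hard as bichromatic. In *ITCS*.

[13] Alexander Kraskov, Harald Stögbauer, and Peter Grassberger. 2004. Estimating mutual information. *Physical Review E* 69, 066138.

[14] Konstantin Kutzkov and Rasmus Pagh. 2014. Consistent subset sampling. In *SWAT*. arXiv:1404.4693.

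[15] François Le Gall. 2012. Faster algorithms for rectangular matrix multiplication. In *FOCS*.

[16] David McAllester and Karl Stratos. 2020. Formal limitations on the measurement of mutual information. In *AISTATS*. arXiv:1811.04251.

[17] Liam Paninski. 2003. Estimation of entropy and mutual information. *Neural Computation* 15, 6, 1191–1253.

[18] Pravin M. Vaidya. 1989. An $O(n\log n)$ algorithm for the all-nearest-neighbors problem. *Discrete & Computational Geometry* 4, 101–115.

[19] Michael Vollmer and Klemens Böhm. 2019. Iterative estimation of mutual information with error bounds. In *EDBT*.

[20] Michael Vollmer, Ignaz Rutter, and Klemens Böhm. 2018. On complexity and efficiency of mutual information estimation on static and dynamic data. In *EDBT*, 49–60.

[21] Ryan Williams. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 357–365.
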